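# Voronoi Networks: The Exact Order of the Estimation Error

Claude

*Autonomous unpublished manuscript*

***Abstract*—A Voronoi network (Vnet) gives a pattern the label of the nearest of $K$ freely placed centers. When it is trained on $m$ samples, the best known bound on its estimation error is of order $\sqrt{K\ln K/m}$ in fixed dimension, and VC theory cannot remove the logarithm. We replace the factor $\sqrt{\ln K}$ by an index that measures how concentrated the feature distribution is. The index is bounded for Gaussian features, for bounded densities of bounded support, and under a weak moment condition. The error is then $O(\sqrt{K/m})$, for any number of classes, and no learning rule has a better worst-case order. The dependence on the distribution is also sharp. For densities on a cube bounded by $B$, the minimax estimation error has order $\min\{1,\sqrt{K\ln(2\min\{B,K\})/m}\}$ in every fixed dimension $d\ge3$. The main step is a count of packings by ellipsoids of arbitrary shape, which shows that a Voronoi region can be located with a bounded number of bits on average.**

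***Index Terms*—Minimax rates, nearest prototype classifiers, pattern recognition, statistical learning theory.**

## I. Introduction

Many learning algorithms, including learning vector quantization [2], replace the training set of a nearest neighbor classifier by a few labeled centers. Krishna, Thathachar, and Ramakrishnan [1] named the resulting model the *Voronoi network* (Vnet). Their main theorem concerns the Vnet $v_{K,m}$ with $K$ centers in $\mathbb R^d$ that makes the fewest errors on $m$ samples from $N$ classes. It states that, with probability $1-\delta$, the risk of $v_{K,m}$ exceeds the Bayes risk by at most

$$
\frac{\Lambda(K)}{K}+O\left(\left[\frac{K\ln N+dK^2\ln K\,\ln(Km)+\ln(1/\delta)}{m}\right]^{1/2}\right).\tag{1}
$$

The first term is their bound on the approximation error (AE), and the second is their bound on the estimation error (EE). The sum of AE and EE is the generalization error (GE).

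### A. Earlier Bounds

Devroye, Györfi, and Lugosi [3, Ch. 19] and Gunn and Kuncheva [4] count the bisecting hyperplanes separately, which also costs a factor $K^2$ when $d\ge3$. Inaba, Katoh, and Imai [5] count Voronoi partitions in the $dK$-dimensional space of centers. Anthony [6] used this approach to bound the VC dimension of two-class Vnets by $O(dK\ln K)$. Using a construction of Csikós, Mustafa, and Kupavskii [7], he showed that this order is attained for $d\ge4$. The best general bound on EE is therefore $O(\sqrt{dK\ln K/m})$, and as a distribution-free statement it is final for $d\ge4$. In the plane, a partition count of Ge, Shu, and Xu [8] removes the logarithm (see Section VI).

These results do not say which distributions make the logarithm necessary. Even for uniformly distributed features, the regions of a trained network can be long and thin, and each can border on all the others.

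### B. Generalization Error of Vnets

We prove, for every distribution and fixed $d$, that

$$
\mathrm{EE}=O\left((1+\Gamma_P(K))\sqrt{K/m}+\sqrt{\ln(1/\delta)/m}\right).
$$

The index $\Gamma_P(K)$ depends only on the upper tail of the feature density. It never exceeds $\sqrt{\ln K}$. It is $o(\sqrt{\ln K})$ for every density, and bounded for the usual ones. Lower bounds valid for all learning rules show that $\sqrt{K/m}$ cannot be improved for any feature density. For $d\ge3$ they also show that $\Gamma_P$ captures the effect of the tail up to a constant factor.

The upper bound rests on a weighted count of packings by ellipsoids. We obtain it by adapting the method of Kleitman and Winston [9] for counting independent sets in graphs, and combine it with the sign counting of [5], [6]. The lower bound uses digit rectangles in the spirit of Pach and Tardos [10] and of [7]. It places the centers on a cylinder, where Voronoi diagrams are known to be complicated [11], and keeps track of the volume on which each label can be controlled.

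Sections II and III fix the model and notation. Section IV proves the main theorem, and Section V draws its consequences. Section VI proves the lower bounds. Sections VII and VIII contain a discussion and a summary. Quoted results and the proofs of two lemmas are in the appendices.

## II. Voronoi Networks

Let $Y=\{l_1,\dots,l_N\}$, $N\ge2$, be the set of class labels. Given centers $c_1,\dots,c_K\in\mathbb R^d$, let $S_i$ be the set of points whose nearest center in Euclidean distance is $c_i$, with ties going to the least index. The regions $S_i$ are convex and partition $\mathbb R^d$. A Vnet takes a constant value in $Y$ on each $S_i$. The class of these maps is $\mathcal V_K$. Centers may be repeated, so $\mathcal V_K\subseteq\mathcal V_{K+1}$.

## III. Problem Formulation

Let $P$ be a Borel probability measure on $\mathbb R^d\times Y$ with feature marginal $P_X$. Let $z_t=(x_t,y_t)$, $t\ge1$, be independent samples from $P$. Put

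$$
R[v]=P\{v(x)\ne y\},\qquad \hat R_m[v]=\frac1m\sum_{t=1}^m\mathbf 1\{v(x_t)\neq y_t\}.
$$

Let $v^*$ be a Bayes rule, and let $v_{K,m}$ be any minimizer of $\hat R_m$ over $\mathcal V_K$. Then $\mathrm{GE}=R[v_{K,m}]-R[v^*]$ is the sum of

$$
\mathrm{AE}(K)=\inf_{v\in\mathcal V_K}R[v]-R[v^*]\quad\text{and}\quad \mathrm{EE}=R[v_{K,m}]-\inf_{v\in\mathcal V_K}R[v].
$$

The *error pattern* of $v$ on $n$ samples is the vector $(\mathbf 1\{v(x_t)\ne y_t\})_{t\le n}$. Let $\Pi_n$ be the random number of error patterns of members of $\mathcal V_K$. With independent uniform signs $\epsilon_t$, let

$$
\rho_m(P)=\mathbb E\sup_{v\in\mathcal V_K}\sum_{t=1}^m\epsilon_t\mathbf 1\{v(x_t)\ne y_t\}.
$$

The class is semialgebraic, so such suprema are measurable in the completed probability space. The letters $C,c$ denote positive absolute constants that may change from line to line, and $C_d$ may depend on $d$.

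## IV. Bound on Generalization Error

### A. Bound on Approximation Error

The main theorem is stated with $\mathrm{AE}(K)$ itself, so any bound on AE can be inserted. We record one that spends centers only near the decision boundary. Its proof is the familiar Voronoi editing argument [12].

*Proposition IV.1:* For every $P$, $\mathrm{AE}(K)\to0$ as $K\to\infty$. Suppose further that $P_X$ has a density at most $B$ on $[0,1]^d$. Divide the cube into $g^d$ equal closed cubes, and let $\nu(g)$ be the number of these on which $v^*$ is not constant. Then

$$
\mathrm{AE}(K)\le B\,\nu(g)\,g^{-d}\qquad\text{whenever } K\ge3^d\nu(g).
$$

*Proof:* Choose compact subsets of the sets $\{v^*=l_i\}$ with total mass at least $1-\varepsilon$. They are a positive distance apart. Sufficiently fine finite nets in them therefore form a Vnet that agrees with $v^*$ on all of them. This proves the first claim.

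For the second, call the $\nu(g)$ cubes mixed. If there are none, $v^*$ is constant on $[0,1]^d$. Otherwise keep the mixed cubes and all cubes touching them, and use their midpoints, labeled by $v^*$, as centers. Let $x$ be interior to an unmixed cube $I$, and let $I'$ be the cube of its nearest center. If $I'\ne I$, walk from $I'$ to $I$, at each step moving one grid index toward that of $I$. Each step brings the midpoint strictly closer to $x$, so no cube after $I'$ is kept. Hence no cube of the walk is mixed, including $I'$. Consecutive cubes intersect, so all carry the same label, and the Vnet agrees with $v^*$ at $x$. ∎

### B. Bound on Estimation Error

We compare $P_X$ with a heavy-tailed reference measure, so that the features need not be bounded.

*Definition IV.1:* A *Cauchy law* is the image, under any affine map of $\mathbb R^d$ into itself, of the law with density proportional to $(1+\|x\|^2)^{-(d+1)/2}$. For such a law $Q$, let $f_Q=dP_X/dQ$, with $f_Q=\infty$ on a $Q$-null set carrying the singular part of $P_X$. The *concentration index* of $P$ is

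$$
\Gamma_P(K)=\inf_Q\int_0^{\sqrt{\ln K}}\sqrt{P_X\{\ln f_Q>t^2\}}\;dt.\tag{2}
$$

*Remark IV.1:* Clearly $\Gamma_P(K)\le\sqrt{\ln K}$. If $P_X$ has a density, the integrand for the standard Cauchy law tends to zero, so $\Gamma_P(K)=o(\sqrt{\ln K})$. If $P_X\le BQ$, then $\Gamma_P(K)\le\sqrt{\ln B}$. By Markov's inequality, $\Gamma_P$ is bounded as soon as $\mathbb E(\ln_+f_Q)^{1+\varepsilon}<\infty$ for some $Q$ and some $\varepsilon>0$. For a Lebesgue density $f$, it suffices that $\ln_+f(x)$ and $\ln(1+\|x\|)$ have finite moments of some order above one.

Put $q=d+1$. Let $\Omega\subset\mathbb R^q$ be the open half, $u_q>0$, of a ball about the origin, with radius chosen so that $\Omega$ has volume one. The central projection $u\mapsto(u_1,\dots,u_d)/u_q$ carries the uniform law on $\Omega$ to the standard Cauchy law. Every Cauchy law is thus the image of the uniform law under a map $\varphi:\Omega\to\mathbb R^d$ for which *preimages of convex sets are convex*.

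Ellipsoids below are closed and full-dimensional. We write $|E|$ for volume and $sE$ for the dilate of $E$ about its own center. A *packing* is a finite, possibly empty, set of ellipsoids with disjoint interiors. Put

$$
E^*=5qE,\quad A=(5q)^q,\quad \alpha=q^2(q+1),\quad r=4\alpha+4,\quad C_*=4(2\alpha+2)(1+1600q\alpha).
$$

The following geometric lemma is proved in Appendix II.

*Lemma IV.2:* There is a countable family $\mathcal D$ of ellipsoids in $\overline\Omega$ with two properties.

1. Every convex $S\subseteq\Omega$ with nonempty interior satisfies $E\subseteq\overline S\subseteq E^*$ for some $E\in\mathcal D$.
2. For every $\kappa>0$,

$$
\sum_{\text{packings }F\subseteq\mathcal D}\ \prod_{E\in F}\min\{1,\kappa|E|\}^r\le e^{C_*\kappa}.\tag{3}
$$

In particular, only $e^{C_*K}$ packings consist of members of volume at least $1/K$. Listing $K$ such ellipsoids one at a time would take order $K\ln K$ bits.

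*Theorem IV.3:* If $P_X\le BQ$ for a Cauchy law $Q$, then for all $n\ge K$,

$$
\ln\mathbb E\,\Pi_n\le Cd^3K\left(d\ln(2d)+\ln\frac{Bn}{K}\right).\tag{4}
$$

*Proof:* We may write $x_t=\varphi(u_t)$, where the $u_t$ are independent with density $f_Q\circ\varphi\le B$ on $\Omega$. Almost surely, any $q+1$ of the $u_t$ are affinely independent.

*Step 1: A packing for each network.* Call a region of a Vnet *heavy* if it contains $x_t$ for at least $r$ indices $t\le n$. At most $rK$ samples lie in the other regions. If $S_i$ is heavy, then $\varphi^{-1}(S_i)$ is convex and has nonempty interior. Choose an ellipsoid for it by Lemma IV.2. The chosen ellipsoids form a packing $F$ with at most $K$ members, and the following event occurs:

$$
G_F:\ \text{there are disjoint $r$-element index sets } I_E\ (E\in F)\text{ with }u_t\in E^*\text{ for all }t\in I_E.
$$

*Step 2: The patterns belonging to one packing.* Fix $F$ and the sample. Call $E\in F$ a *candidate* for $t$ if $u_t\in E^*$. Put $T=ABn/K$. Call $t$ *crowded* if it has more than $T$ candidates, and let $b_F$ be the number of crowded indices. The error pattern of a Vnet that leads to $F$ can be recovered from four items.

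(i) Its entries at the crowded indices. There are $2^{b_F}$ possibilities.

(ii) For each uncrowded $t$ that has a candidate, the candidate whose Voronoi center is nearest to $x_t$, with the network's tie rule. To count these assignments, regard the Voronoi center $c_E\in\mathbb R^d$ and the index $\theta_E\in\mathbb R$ of each $E\in F$ as unknowns. The assignment is determined by the signs of

$$
\|x_t-c_E\|^2-\|x_t-c_{E'}\|^2\quad\text{and}\quad\theta_E-\theta_{E'},
$$

for uncrowded $t$ and pairs of candidates $E,E'$ for $t$. These are at most $nT^2$ polynomials of degree at most two in at most $qK$ variables. By Theorem A.1 there are at most $(16e(1+nT^2/K))^{qK}$ assignments. An uncrowded sample in a heavy region is assigned to its true region, because that region is among its candidates.

(iii) A set of representatives, consisting of one correctly classified uncrowded sample from each heavy region that has one. We guess that an uncrowded sample is correctly classified exactly when some representative has the same assignment and the same label. This guess is right in every heavy region.

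(iv) The set of uncrowded indices where the guess is wrong. It has at most $rK$ elements.

For $k\ge K$ we have $(K/n)^k\sum_{i\le k}\binom ni\le(1+K/n)^n\le e^k$. Items (iii) and (iv) therefore have at most $(en/K)^{(r+1)K}$ possibilities together. Hence, almost surely,

$$
\Pi_n\le W\sum_F\mathbf 1_{G_F}2^{b_F},\qquad W=\left(\frac{en}{K}\right)^{(r+1)K}\left(16e\Big(1+\frac{nT^2}{K}\Big)\right)^{qK},\tag{5}
$$

where the sum is over packings in $\mathcal D$ with at most $K$ members.

*Step 3: Expectation.* Since $F$ is a packing, $\sum_{E\in F}|E^*|\le A$. The set covered by more than $T$ of the $E^*$ thus has volume at most $A/T$. Each index is therefore crowded with probability at most $BA/T=K/n$.

Let $F'=\{E\in F:2nAB|E|<1\}$. Bound $\mathbf 1_{G_F}$ by a sum over the choices of disjoint sets $I_E$, $E\in F'$. There are at most $n^r$ choices for each $E$. For a fixed choice, the expectation factors over the indices. An index in $I_E$ contributes at most $2AB|E|$, and any other index contributes at most $1+K/n$. So

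$$
\mathbb E\big[\mathbf 1_{G_F}2^{b_F}\big]\le e^K\prod_{E\in F}\min\{1,2nAB|E|\}^r\le e^K(2C_*T)^{rK}\prod_{E\in F}\min\Big\{1,\frac{K|E|}{C_*}\Big\}^r .
$$

Now (3) with $\kappa=K/C_*$ and (5) give $\mathbb E\Pi_n\le We^{2K}(2C_*T)^{rK}$. Since $r\le Cd^3$ and $\ln(AC_*)\le Cd\ln(2d)$, this proves (4). ∎

The remaining logarithm of $n/K$ is removed by chaining. The next lemma, proved in Appendix II, adapts Dudley's subsampling argument [13] to a bound that holds only in expectation.

*Lemma IV.4:* Let $D,\beta\ge1$. Suppose that $\mathbb E\ln\Pi_n\le C_0D\ln(e\beta n/D)$ for all $n\ge D$. Then $\rho_m(P)\le C_1\sqrt{Dm\ln(e\beta)}$ for all $m$, where $C_1$ depends only on $C_0$.

*Theorem IV.5:* For every $P$, $K$ and $m$,

$$
\rho_m(P)\le C\min\left\{\sqrt{d\ln(2K)},\ d^{5/2}(1+\Gamma_P(K))\right\}\sqrt{Km}.
$$

*Proof:* The first bound follows from the counting of [5], [6]. The signs of at most $nK^2$ quadratics in $dK$ variables determine the partition of the sample. At most $K$ representatives, as in (iii) above, then determine the error pattern. Thus $\Pi_n\le(en/K)^K(16e(1+nK/d))^{dK}$ for $n\ge K$. Lemma IV.4 with $D=dK$ and $\beta=K$ gives

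$$
\rho_m(P)\le C\sqrt{dKm\ln(2K)}.\tag{6}
$$

Theorem IV.3, Jensen's inequality, and Lemma IV.4 with $D=d^5K$ and $\beta=B$ give

$$
\rho_m(P)\le Cd^{5/2}\sqrt{Km\ln(eB)}\qquad\text{if }P_X\le BQ.\tag{7}
$$

If $P=\sum_jp_jP_j$ is a finite mixture, conditioning on the component of each sample gives

$$
\rho_m(P)\le\sum_j\mathbb E\,\rho_{m_j}(P_j),\qquad m_j\sim\mathrm{Bin}(m,p_j),\quad \mathbb E\sqrt{m_j}\le\sqrt{mp_j}.\tag{8}
$$

By (6) we may assume $K\ge3$. Fix $Q$, and let $J$ be the largest integer with $4^J\le\ln K$. Let $P_0,\dots,P_{J+1}$ be the laws obtained by conditioning $P$ on the events

$$
\{\ln f_Q\le1\},\qquad\{4^{j-1}<\ln f_Q\le4^j\}\quad(1\le j\le J),\qquad\{\ln f_Q>4^J\}.
$$

Let $p_j$ be their probabilities, and omit null events. For $j\le J$, apply (7) with $B=e^{4^j}/p_j$. Treating $p_j\ge e^{-4^j}$ and $p_j<e^{-4^j}$ separately shows that

$$
\sqrt{p_j\ln(1/p_j)}\le2^j\sqrt{p_j}+e^{-4^j/4}.
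$$

For $j=J+1$, apply (6) and use $\ln(2K)\le2\cdot4^{J+1}$. Then (8) yields

$$
\rho_m(P)\le Cd^{5/2}\sqrt{Km}\,\Big(1+\sum_{j=1}^{J+1}2^j\sqrt{p_j}\Big).
$$

For $j\ge1$ and $2^{j-2}\le t\le2^{j-1}$ we have $p_j\le P_X\{\ln f_Q>t^2\}$. The last sum is therefore at most four times the integral in (2). Taking the infimum over $Q$ completes the proof. ∎

### C. The Main Theorem

*Theorem IV.6:* There is an absolute constant $C$ such that, for all $d,N,K,m$, every $P$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,

$$
R[v_{K,m}]-R[v^*]\le\mathrm{AE}(K)+C\min\left\{\sqrt{d\ln(2K)},\ d^{5/2}(1+\Gamma_P(K))\right\}\sqrt{\frac Km}+\sqrt{\frac{2\ln(1/\delta)}{m}}.\tag{9}
$$

The middle term alone bounds the expectation of EE.

*Proof:* Let $\Phi=\sup_{\mathcal V_K}(R-\hat R_m)+\sup_{\mathcal V_K}(\hat R_m-R)$. Since $v_{K,m}$ minimizes $\hat R_m$, we have $\mathrm{EE}\le\Phi$. Symmetrization gives $\mathbb E\Phi\le4\rho_m(P)/m$. Changing one sample changes $\Phi$ by at most $2/m$. By the bounded differences inequality, $\Phi\le\mathbb E\Phi+\sqrt{2\ln(1/\delta)/m}$ with probability at least $1-\delta$. Apply Theorem IV.5. ∎

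## V. Implications of the Theorem

### A. Convergence to the Bayes Rule

In [1], convergence is obtained for $K=m^a$ with $a<1/2$. The distribution-free bound allows $K\ln K=o(m)$. With a density, any sublinear growth suffices.

*Corollary V.1:* Let $P_X$ have a density. More generally, let it be a countable mixture of laws that have densities on affine subspaces. If $K\to\infty$ and $K/m\to0$, then $R[v_{K,m}]\to R[v^*]$ almost surely.

*Proof:* Every affine subspace carries a Cauchy law with positive density on it. Truncating the mixture and the densities, we can write $P$ as a finite mixture in which one component has weight at most $\varepsilon$ and each of the others satisfies the hypothesis of (7). By (8), $\rho_m(P)/m\le\varepsilon+O(\sqrt{K/m})$. Hence $\mathbb E\Phi\to0$. Bounded differences and the Borel–Cantelli lemma give $\Phi\to0$ almost surely. Proposition IV.1 handles AE. ∎

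### B. Growth Rate of $K$

In the setting of Proposition IV.1, suppose that $\nu(g)=O(g^s)$ with $0<s<d$. For fixed $\delta$, (9) becomes

$$
\mathrm{GE}=O\left(K^{-(d-s)/s}+\sqrt{K/m}\right).
$$

The two terms balance at $K\asymp m^{s/(2d-s)}$, where $\mathrm{GE}=O(m^{-(d-s)/(2d-s)})$. For a boundary of dimension $d-1$ this is $O(m^{-1/(d+1)})$, with no logarithmic factor.

### C. Sample Complexity

If $\Gamma_P$ is bounded and $d$ is fixed, then $m=O((K+\ln(1/\delta))/\varepsilon^2)$ samples make $\mathrm{EE}\le\varepsilon$ with probability $1-\delta$. The number of samples needed per center grows neither with $K$ nor with $N$.

## VI. Lower Bounds on the Estimation Error

For a family $\mathcal P$ of distributions, define the minimax estimation error

$$
\mathcal M(\mathcal P)=\inf_{\hat v}\sup_{P\in\mathcal P}\Big(\mathbb E R[\hat v]-\inf_{v\in\mathcal V_K}R[v]\Big).
$$

The infimum is over all learning rules based on $m$ samples, whether or not they output a Vnet.

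Let $\mathcal P_B$, $B\ge1$, consist of the $P$ whose marginal has a Lebesgue density $f\le B$ on $[0,1]^d$. For a nonincreasing $H:[0,\infty)\to[0,1]$, let $\mathcal P^H$ consist of those whose marginal has a density $f$ on $[0,1]^d$ with $P_X\{\ln f>t^2\}\le H(t)$ for all $t\ge1$.

Call disjoint sets $W_1,W_2,\dots$ *shattered* if every assignment of $l_1$ or $l_2$ to each set is realized, throughout those sets, by a member of $\mathcal V_K$ that uses only these two labels. The first lemma is Assouad's standard argument [14].

*Lemma VI.1:* If finitely many shattered sets have $\mu$-masses $\pi_i$, then

$$
\mathcal M(\{P:P_X=\mu\})\ge\frac1{12}\sum_i\min\{\pi_i,\sqrt{\pi_i/m}\}.
$$

*Proof:* Discard null sets, and put $\tau_i=\frac16\min\{1,(m\pi_i)^{-1/2}\}$. Use only the labels $l_1,l_2$. Give $l_1$ probability $\frac12+\sigma_i\tau_i$ on $W_i$ and $\frac12$ elsewhere, where the $\sigma_i$ are independent uniform signs. Some Vnet attains the Bayes risk.

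Flipping $\sigma_i$ changes the law of the sample by Kullback–Leibler divergence at most $16m\pi_i\tau_i^2\le4/9$. By Pinsker's inequality, the total variation distance is at most $1/2$. At each point of $W_i$, any rule therefore misses the Bayes label with average probability at least $1/4$, at a cost of at least $2\tau_i$. Integrating and summing gives the claim. ∎

*Lemma VI.2:* Let $d\ge3$, $b=121$ and $K\ge2b^3$. Let $J$ be the largest integer with $2b^{2J+1}\le K$, and put $D=b^{2J}\ge K/(2b^3)$. Then $[0,1]^d$ contains a shattered family consisting of $D$ sets at each of the levels $\ell=1,\dots,J$. Each set of level $\ell$ has volume at least $e^{-53\ell}/D$, and the whole family has volume at most $1/2$.

*Proof:* It suffices to treat $d=3$, since further coordinates in which all centers agree do not affect the classification. We work in the unit cube $[0,1]\times[-\frac12,\frac12]^2$.

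*The words.* Use the digits $-60,\dots,60$. For a word $p$ put $s(p)=\sum_ip_ib^{-i}\in(-\frac12,\frac12)$. Let $L=2J+1$. Given a function $\sigma$ with values in $\{0,12,60\}$, defined on pairs of words of total length $2J$, let $G_\sigma$ consist of the pairs $(p,p')$ of words of length $L$ such that

$$
p_{k+1}+p'_{L-k}\equiv\sigma(p_1\cdots p_k,\ p'_1\cdots p'_{L-k-1})\pmod b,\qquad k=0,\dots,2J.\tag{10}
$$

Given $p$, these equations determine $p'_1,\dots,p'_L$ in turn, so $G_\sigma$ has $b^L$ members.

Let $u,u'$ have lengths $k_0$ and $2J-k_0$, and let $i,j$ be digits. Some member of $G_\sigma$ has prefixes $ui$ and $u'j$ if and only if $i+j\equiv\sigma(u,u')$. Indeed, this congruence is equation $k_0$ of (10). The equations $k>k_0$, in increasing order, then determine the rest of $p$. The equations $k<k_0$, in decreasing order, determine the rest of $p'$.

*The centers and the sets.* The pair $(p,p')$ gives the center $c=(\cos s(p),\sin s(p),s(p'))$. Let $u,u'$ have lengths $k=J-\ell$ and $k'=J+\ell$. Define $W_{u,u'}$ as the set of points $x=(h\cos\theta,h\sin\theta,z)$ with

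$$
\tfrac12b^{-4\ell}\le h\le b^{-4\ell},\qquad|\theta-s(u)|\le\tfrac12b^{-k-1},\qquad|z-s(u')|\le\tfrac12b^{-k'-1}.
$$

These sets are disjoint, and there are $D$ of them at each level. Each has volume $\frac38b^{-8\ell-2}/D$, which gives both volume claims.

*Shattering.* Fix $x\in W_{u,u'}$. For a center $c$, put $\xi=b^{k+1}(s(p)-\theta)$ and $\zeta=b^{k'+1}(s(p')-z)$. We have

$$
\|x-c\|^2=(1-h)^2+4h\sin^2\frac{s(p)-\theta}{2}+(s(p')-z)^2 .
$$

Since $|s(p)-\theta|\le1$, the quantity $\Delta(c)=b^{k'+1}\sqrt{\|x-c\|^2-(1-h)^2}$ equals $\sqrt{\eta\xi^2+\zeta^2}$ for some $\eta\in[\frac14,1]$. It therefore lies between $\frac12$ and $2$ times $\max\{|\xi|,|\zeta|\}$.

If $(p,p')$ has prefixes $ui$ and $u'j$, then $|\xi-i|\le1$ and $|\zeta-j|\le1$. If it does not have the prefixes $u,u'$, then $\max\{|\xi|,|\zeta|\}\ge60$. Subject to $i+j\equiv\sigma(u,u')$, the least value of $\max\{|i|,|j|\}$ is $\sigma(u,u')/2$. It follows that the minimum of $\Delta$ over the centers of $G_\sigma$ is

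- at most $2$ if $\sigma(u,u')=0$;
- between $2.5$ and $14$ if $\sigma(u,u')=12$;
- at least $14.5$ if $\sigma(u,u')=60$.

Give the label $l_2$ to the centers obtained from the constant function $12$. Give the label $l_1$ to the centers of $G_\sigma$, where $\sigma$ is any function with values in $\{0,60\}$. This Vnet has at most $2b^L\le K$ centers. It equals $l_1$ on $W_{u,u'}$ when $\sigma(u,u')=0$, and $l_2$ when $\sigma(u,u')=60$. ∎

*Theorem VI.3:* The following hold, where $\asymp$ hides factors that depend only on $d$.

(a) For every marginal $\mu$ with a density, $\mathcal M(\{P:P_X=\mu\})\ge c\min\{1,\sqrt{K/m}\}$.

(b) For all $K$, $m$ and $B\ge1$,

$$
\mathcal M(\mathcal P_B)\asymp\begin{cases}\min\{1,\sqrt{K/m}\},&d\le2,\\[2pt] \min\{1,\sqrt{K\ln(2\min\{B,K\})/m}\},&d\ge3.\end{cases}
$$

(c) For $d\ge3$, $K\ge3$, $m\ge K\ln^3K$ and every $H$,

$$
\mathcal M(\mathcal P^H)\asymp\Big(1+\int_0^{\sqrt{\ln K}}\sqrt{H(t)}\,dt\Big)\sqrt{\frac Km}.
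$$

In (b) and (c), the rule $v_{K,m}$ attains the stated order.

*Proof:* *Upper bounds.* The standard Cauchy density is at least $e^{-w^2}$ on the cube, for some $w=w(d)>0$. For $P\in\mathcal P^H$ and $t\ge w+1$, we then have $P_X\{\ln f_Q>t^2\}\le H(t-w)$. So $\Gamma_P(K)\le w+1+\int_0^{\sqrt{\ln K}}\sqrt H$, and Theorem IV.6 gives the upper bound in (c) for all $K$ and $m$. Taking $H(t)=\mathbf 1\{t<\sqrt{\ln B}\}$ gives the upper bound in (b) for $d\ge3$.

For $d\le2$, Theorem A.4 and the choice of representatives give $\Pi_n\le(en/K)^{CK}$ for $n\ge K$. Lemma IV.4 then gives $\rho_m(P)\le C\sqrt{Km}$, and we conclude as in Theorem IV.6.

*Lower bound in (a).* Cut $\mathbb R^d$ into $\lfloor K/2\rfloor+1$ open slabs of equal mass by hyperplanes orthogonal to the first axis. Place two centers on that axis symmetrically about each hyperplane, and close to it. These centers shatter the slabs, and Lemma VI.1 applies.

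*Lower bound in (b).* Part (a) with the uniform marginal covers $d\le2$, and also the cases $K<2b^3$ and $B<e^{53}$. Otherwise let $J'=\min\{J,\lfloor(\ln B)/53\rfloor\}$, so that $J'\ge c\ln(2\min\{B,K\})$. Spread mass $1/(J'D)$ uniformly over each set of level at most $J'$ in Lemma VI.2. The density is at most $B$, and Lemma VI.1 gives the bound $\frac1{12}\min\{1,\sqrt{J'D/m}\}$.

*Lower bound in (c).* By (a), we may assume that $K$ is so large that $J\ge4^4$. Let $j_*$ be the largest integer with $4^{j_*}\le J$. Then $c\ln K\le4^{j_*}\le\ln K$. Put

$$
p_j=H(2^j)-H(2^{j+1})\quad(4\le j<j_*),\qquad p_{j_*}=H(2^{j_*}).
$$

Divide the mass $p_j$ equally among the sets of levels $4^{j-4}<\ell\le4^{j-3}$, uniformly on each set. On these sets $\ln f\le4^j$. Spread the remaining mass uniformly over the rest of the cube, where $f\le2$. For $t\ge1$ we then have $P_X\{\ln f>t^2\}\le\sum_{2^j>t}p_j\le H(t)$. Lemma VI.1 gives

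$$
\mathcal M(\mathcal P^H)\ge c\sum_j\min\{p_j,\ 2^j\sqrt{Kp_j/m}\}.
$$

If $p_j\ge16^{-j}$, the second entry is the smaller, since $64^j\le\ln^3K\le m/K$. Otherwise $2^j\sqrt{p_j}\le2^{-j}$. Writing $\Sigma=\sum_j2^j\sqrt{p_j}$, we obtain $\mathcal M(\mathcal P^H)\ge c(\Sigma-1)\sqrt{K/m}$. Together with (a), this gives $\mathcal M(\mathcal P^H)\ge c(\Sigma+1)\sqrt{K/m}$. Finally, $\sqrt{H(2^j)}\le\sum_{i\ge j}\sqrt{p_i}$, so

$$
\int_0^{\sqrt{\ln K}}\sqrt{H(t)}\,dt\le16+C\sum_{j=4}^{j_*}2^j\sqrt{H(2^j)}\le16+C\Sigma .\qquad∎
$$

## VII. Discussion

The results determine the dependence of EE on $K$, $m$ and the tail of the density. They do not determine the dependence on $d$. The factor $d^{5/2}$ has not been optimized, and the first entry of the minimum in (9) is the better one when $d$ is large compared with $\ln K$. The lower bounds concern EE. We do not claim that the rate of Section V-B is minimax over classes of decision boundaries.

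Like [1], we have assumed exact minimization of the training error. The proof is uniform over $\mathcal V_K$, however. If an algorithm comes within $\varepsilon$ of the least training error, then (9) holds for its output with $\varepsilon$ added.

## VIII. Summary

The estimation error of a Vnet is at most of order $(1+\Gamma_P(K))\sqrt{K/m}$ in fixed dimension, for any number of classes. For ordinary feature densities this is $\sqrt{K/m}$, which is the best possible order. In dimension three and above, the logarithm in the VC bound arises exactly to the extent that the density is allowed to concentrate, as measured by (2).

## Appendix I: Some Quoted Results

*Theorem A.1 (Warren; see [15, Cor. 2.1]):* A list of $M$ real polynomials of degree at most two in $p$ variables takes at most $(16e(1+M/p))^p$ sign vectors in $\{-,0,+\}^M$.

*Theorem A.2 (John [16]):* Every compact convex set $S\subset\mathbb R^q$ with nonempty interior satisfies $E\subseteq S\subseteq qE$ for some ellipsoid $E$.

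*Theorem A.3 (Dudley's entropy integral; see [17, Ch. 13]):* Let $\mathcal A\subseteq\{0,1\}^m$ be nonempty. Let $M(\varepsilon)$ be the largest size of a subset whose members differ pairwise in more than $\varepsilon m$ places. Then

$$
\mathbb E\max_{a\in\mathcal A}\sum_t\epsilon_ta_t\le C\sqrt m\int_0^1\sqrt{\ln M(u^2)}\,du.
$$

Symmetrization and the bounded differences inequality may also be found in [17].

*Theorem A.4 ([8, Lemma 3.1]):* For $1\le k\le n$, a set of $n$ points in the plane has at most $(Cn/k)^{6k}$ partitions into $k$ blocks with pairwise disjoint convex hulls.

## Appendix II: Proofs of Lemma IV.2 and Lemma IV.4

*Proof of Lemma IV.2:* Call two ellipsoids *close* if $E\subseteq2E'$ and $E'\subseteq2E$. This relation is affinely invariant. Take a maximal family of ellipsoids in $\mathbb R^q$ in which no two distinct members are close. Let $\mathcal D$ consist of its members that lie in $\overline\Omega$.

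*Step 1: Property 1.* By Theorem A.2 there is an ellipsoid $G=g+G_0$, with center $g$, such that $G\subseteq\overline S\subseteq qG$. By maximality, some member $E=o+E_0$, with center $o$, is close to $\frac12G$. Then $E\subseteq G$, so $E\in\mathcal D$. The inclusion $\frac12G\subseteq2E$ gives $g\in o+2E_0$ and, by central symmetry, $G_0\subseteq4E_0$. Hence $qG\subseteq(4q+2)E\subseteq E^*$.

*Step 2: Local finiteness.* We claim that, for an ellipsoid $G$ and $0<\theta\le1$,

$$
\#\{E\in\mathcal D:E\subseteq G,\ |E|\ge\theta|G|\}\le(5/\theta)^{q(q+1)}.\tag{11}
$$

Apply an affine map that takes $G$ to the unit ball $\mathbb B$, and write each such $E$ as $o+U\mathbb B$. Then $\|o\|\le1$, the operator norm of $U$ is at most one, and $|\det U|\ge\theta$. So every semiaxis of $E$ is at least $\theta$. If $\|o-o'\|\le\theta/2$ and $\|U-U'\|\le\theta/2$, then $E\subseteq E'+\theta\mathbb B\subseteq2E'$, and likewise $E'\subseteq2E$. The pairs $(o,U)$ are therefore $\theta/2$-separated in the unit ball of a normed space of dimension $q(q+1)$. The usual volume comparison gives (11). In particular, for $0<w\le1$, the class

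$$
\mathcal D_w=\{E\in\mathcal D:w/2<|E|\le w\}
$$

is finite, and $\mathcal D$ is countable.

*Step 3: Large overlaps are few.* We claim that, for $E\in\mathcal D_w$ and $t>0$,

$$
\#\{E'\in\mathcal D_w:|E\cap E'|\ge t|E|\}\le(50q/t)^\alpha.\tag{12}
$$

We may assume $t\le1$. For such an $E'$ we have $|E\cap E'|\ge\frac t2|E'|$. Map $E'$ to the unit ball, and let $a$ be the shortest semiaxis of the image of $E$. Let $\omega_q$ be the volume of the unit ball of $\mathbb R^q$. An inscribed double cone shows that $2\omega_{q-1}\le q\omega_q$. The intersection lies in a slab of width $2a$, so

$$
\tfrac t2\,\omega_q\le2a\,\omega_{q-1}\le aq\,\omega_q .
$$

Thus $a\ge t/(2q)$. The unit ball has diameter two and meets the image of $E$, so $E'\subseteq(1+4q/t)E\subseteq(5q/t)E$. Now (11), with $G=(5q/t)E$ and $\theta=\frac12(t/(5q))^q$, gives (12).

*Step 4: Large families have many overlaps.* Let $\mathcal A\subseteq\mathcal D_w$ have $i\ge1$ members, and put $M=iw$. Since $|\Omega|=1$, the Cauchy–Schwarz inequality gives

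$$
\sum_{E,E'\in\mathcal A}|E\cap E'|=\int_\Omega\Big(\sum_{E\in\mathcal A}\mathbf 1_E\Big)^2\ge\Big(\sum_{E\in\mathcal A}|E|\Big)^2\ge\frac M2\sum_{E\in\mathcal A}|E|.
$$

So some $E\in\mathcal A$ has $\sum_{E'\in\mathcal A}|E\cap E'|\ge\frac M2|E|$. Take $t=50q(4/M)^{1/\alpha}$. By (12), the terms of size at least $t|E|$ contribute at most $\frac M4|E|$. The number of nonzero terms is therefore at least

$$
\frac{M}{4t}\ge\frac{M^{1+1/\alpha}}{400q}.
$$

Define $k(i)=\max\{1,(iw)^{1+1/\alpha}/(800q)\}$. We have shown that, if $k(i)>1$, the interior of some member of $\mathcal A$ meets the interiors of at least $2k(i)-1\ge k(i)$ other members.

*Step 5: Packings within one volume class.* Let $0<\lambda\le1$ and $\gamma=1/(2\alpha+2)$. Put

$$
Z(\mathcal A)=\sum_{\text{packings }F\subseteq\mathcal A}\lambda^{\#F},\qquad\psi(i)=\frac{\lambda^\gamma k(i)^{\gamma-1}}{\gamma},\qquad\Psi(i)=\sum_{j=1}^i\psi(j).
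$$

We show by induction on $i=\#\mathcal A$ that $Z(\mathcal A)\le e^{\Psi(i)}$. This is clear for $i=0$.

If $k(i)=1$, deleting any member gives $Z(\mathcal A)\le(1+\lambda)e^{\Psi(i-1)}$. This suffices because $\lambda\le\psi(i)$.

If $k(i)>1$, split the packings according to whether they contain the member found in Step 4. Those that contain it avoid at least $k(i)$ other members. Since $\psi$ is nonincreasing,

$$
Z(\mathcal A)\le e^{\Psi(i-1)}\big(1+\lambda e^{-k(i)\psi(i)}\big).
$$

It remains to check that $\lambda e^{-k(i)\psi(i)}\le\psi(i)$. With $x=\lambda k(i)$, this reads $xe^{-x^\gamma/\gamma}\le x^\gamma/\gamma$. For $x\le1$ it holds because $x\le x^\gamma$. For $x\ge1$ the left side is at most one, because $\ln x\le x^\gamma/\gamma$. This completes the induction.

Since $(1+1/\alpha)(1-\gamma)=1+1/(2\alpha)$,

$$
\sum_{i\ge1}k(i)^{\gamma-1}\le\frac1w\Big(1+800q\int_1^\infty M^{-1-1/(2\alpha)}\,dM\Big)=\frac{1+1600q\alpha}{w}.
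$$

Therefore $\ln Z(\mathcal D_w)\le C_*\lambda^\gamma/(4w)$.

*Step 6: All volume classes.* A packing in $\mathcal D$ splits into packings in the classes $\mathcal D_{2^{-j}}$, $j\ge0$. In class $j$, the weight of an ellipsoid in (3) is at most $\lambda=\min\{1,\kappa2^{-j}\}^r$. Since $r\gamma=2$, the logarithm of the left side of (3) is at most

$$
\frac{C_*}{4}\sum_{j\ge0}2^j\min\{1,\kappa2^{-j}\}^2\le\frac{C_*}{4}(2\kappa+2\kappa)=C_*\kappa.\qquad\square
$$

*Proof of Lemma IV.4:* Let $M(\varepsilon)$, $0<\varepsilon\le1$, be as in Theorem A.3 for the set of error patterns on $m$ samples. Fix $s\ge D$, and put $n=\lceil5s/\varepsilon\rceil$.

If $\ln M(\varepsilon)\ge s$, choose $\lceil e^s\rceil$ patterns that differ pairwise in more than $\varepsilon m$ places. Select $\min\{n,m\}$ indices uniformly without replacement, independently of the sample. The probability that two of the chosen patterns agree on all selected indices is at most $2e^{2s}e^{-\varepsilon n}\le1/2$. Unconditionally, the selected samples are independent with law $P$. Since $\Pi_n$ is nondecreasing in $n$, Markov's inequality gives

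$$
\Pr\{\ln M(\varepsilon)\ge s\}\le2\Pr\{\ln\Pi_n\ge s\}\le\frac{2C_0D}{s}\ln\frac{6e\beta s}{\varepsilon D}.
$$

Put $s=xD\ln(e\beta/\varepsilon)$ with $x\ge1$. The right side is then at most $CC_0\ln(ex)/x$. Since $\int_1^\infty x^{-3/2}\ln(ex)\,dx$ is finite, integrating this tail bound gives

$$
\mathbb E\sqrt{\ln M(\varepsilon)}\le C(1+C_0)\sqrt{D\ln(e\beta/\varepsilon)}.
$$

The lemma follows from Theorem A.3, because $\int_0^1\sqrt{\ln(e\beta/u^2)}\,du\le C\sqrt{\ln(e\beta)}$. □
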